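# Exact Worst-Case Analysis of the Accelerated Forward-Backward Algorithm with Generalized Nesterov Momentum of Low and High Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Nesterov (GN) momentum scheme of Lin, Li and Zhang runs the accelerated forward-backward algorithm (AFBA) with $t_k=ak^\omega+b$. Their analysis gives an $o(1/k^{2\omega})$ rate for the function values when $\omega\le1$, and its key hypothesis fails for every $\omega>1$. In this paper, we ask what each power $\omega>0$ really guarantees. For $b=1$, every $\omega\in(0,1]\cup[3,\infty)$ and an explicit range of $a$, we determine the worst-case error exactly at every iteration. It equals $\|x^0-x^*\|^2/(4\beta S_N)$, where $\beta$ is the step size and $S_N$ is given by a scalar recursion. The formula holds for a wider class of momentum schemes, and it proves two bounds that Taylor, Hendrickx and Glineur conjectured for the momentum $(k-1)/(k+2)$. We then show that the uniform $O(1/k^2)$ rate is lost for $1<\omega<3$ and returns for all $\omega\ge3$. Finally, we show that a shift $b>2$ makes the worst case asymptotically at least $(b-1)^2$ times larger when $\omega\le1$.

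## 1. Introduction

This paper concerns the worst-case behavior of momentum algorithms for the model
$$\min_{x\in\mathbb R^n}\{F(x):=f(x)+g(x)\},\tag{1.1}$$
where $f$ is convex with an $L$-Lipschitz gradient, $g$ is proper, convex and lower semicontinuous, and $F$ has a minimizer $x^*$.

The forward-backward algorithm (FBA) solves (1.1) with an $O(1/k)$ rate for the function values. Beck and Teboulle [6] obtained $O(1/k^2)$ by adding Nesterov's momentum, which gives FISTA. For the momentum $(k-1)/(k+\alpha-1)$ with $\alpha>3$, Chambolle and Dossal [7] proved convergence of the iterates, and Attouch and Peypouquet [4] improved the rate to $o(1/k^2)$. No prescribed further gain is possible [16].

Lin, Li and Zhang [10] embedded this scheme in the GN family $t_k=ak^\omega+b$. They proved the rate $o(1/k^{2\omega})$ for $\omega\le1$ and showed that their hypothesis on $\{t_k\}$ is violated whenever $\omega>1$. Sublinear powers had also been studied by Aujol and Dossal [5]. For momentum of this kind, the general theory of Attouch and Cabot [2] gives the better exponent $1+\omega$. None of these results identifies the worst case at a given iteration.

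Without momentum, the worst case is known. In units of $\|x^0-x^*\|^2/\beta$, the worst error after $N$ steps of size $\beta=1/L$ is $1/(4N+2)$ for the gradient method, by Drori and Teboulle [8]. For FBA it is $1/(4N)$; see Teboulle and Vaisbourd [15]. With momentum, Kim and Fessler [9] derived upper bounds from a relaxed performance estimation problem. Taylor, Hendrickx and Glineur [14] solved the unrelaxed problem numerically for the momentum $(k-1)/(k+2)$. They conjectured that the worst case at the $N$-th forward-backward point is
$$\frac{2}{N^2+5N+2}\quad\text{in general},\qquad \frac{2}{N^2+5N+6}\quad\text{when } g=0.\tag{1.2}$$
We know of no earlier proof of (1.2).

In this work, we prove an exact formula for every momentum sequence that starts at zero and for which $1/(1-\theta_k)$ has increments in $[0,\frac13]$. It contains the two results without momentum, both values in (1.2), and the Chambolle–Dossal scheme for all $\alpha\ge3$. It also covers GN schemes of every power $\omega\le1$ and of every power $\omega\ge3$. The proof is a weighted sum of inequalities in the manner of [8]. The new ingredient is an explicit choice of weights that leaves a tridiagonal quadratic form whose sign can be checked by hand.

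The paper has six sections. Section 2 fixes the algorithm and defines its worst case. Section 3 proves the exact formula. Section 4 determines which GN schemes have a uniform $O(1/k^2)$ rate. Section 5 compares choices of $a$ and $b$, and section 6 concludes.

## 2. Accelerated forward-backward algorithm and its worst case

In this section, we recall the algorithm and introduce the quantities to be computed. For $\beta\in(0,1/L]$, let
$$T:=\operatorname{prox}_{\beta g}\circ(\mathcal I-\beta\nabla f),\qquad \operatorname{prox}_{\beta g}(x):=\arg\min_u\Big\{\tfrac12\|u-x\|^2+\beta g(u)\Big\}.$$
The operator $T$ is nonexpansive, and its fixed points are the minimizers of $F$. Given $x^0$, AFBA sets $x^1=Tx^0$ and
$$y^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=Ty^k,\qquad k\ge1.\tag{2.1}$$
We use this standard initialization throughout, so $x^N$ costs $N$ evaluations of $T$. We also put $y^0:=x^0$ and $\theta_0:=0$.

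The GN scheme is
$$\theta_k=\frac{t_{k-1}-1}{t_k}\quad(k\ge1),\qquad t_k=ak^\omega+b.\tag{2.2}$$
We always take $a>0$, $b\ge1$ and $\omega>0$. Then $\theta_k\in[0,1)$, and $\theta_k>0$ for $k\ge2$. The choice $\omega=b=1$, $a=1/(\alpha-1)$ is the Chambolle–Dossal (CD) scheme $\theta_k=(k-1)/(k+\alpha-1)$.

**Definition 2.1.** The worst-case factor of $\{\theta_k\}$ at iteration $N$ is
$$W_N:=\sup\frac{\beta\,\big(F(x^N)-F(x^*)\big)}{\|x^0-x^*\|^2}.$$
The supremum runs over all dimensions, all models (1.1), all $\beta\in(0,1/L]$, all minimizers $x^*$ and all $x^0\ne x^*$. The same supremum restricted to $g=0$ is denoted by $W_N^0$.

The extremal instance may depend on $N$, so an exact value of $W_N$ is compatible with a little-$o$ rate on each fixed instance. Our answer is expressed through
$$h_0:=1,\qquad h_k:=1+\theta_kh_{k-1},\qquad S_0:=0,\qquad S_k:=\sum_{j=0}^{k-1}h_j.\tag{2.3}$$
On a linear objective, $k$ steps of AFBA travel as far as $S_k$ steps of FBA.

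## 3. Exact worst-case analysis

We state the main theorem first.

**Theorem 3.1.** *Let $\{\theta_k\}$ be given by (2.2) with $b=1$. Suppose that either*
$$0<\omega\le1,\quad a\le\frac1{4-2^\omega},\qquad\text{or}\qquad \omega\ge3,\quad a\ge\frac12.\tag{3.1}$$
*Then the following hold:*

(i) $W_N=\dfrac1{4S_N}$ *and* $W_N^0=\dfrac1{4S_N+2}$ *for every $N\ge1$, and both suprema are attained in dimension one.*

(ii) *As $N\to\infty$,*
$$W_N\sim W_N^0\sim\begin{cases}\dfrac{1+\omega}{4a}\,N^{-(1+\omega)},&\omega<1,\\[2mm] \Big(1+\dfrac1{2a}\Big)N^{-2},&\omega=1,\\[2mm] \dfrac{1+\omega}{2}\,N^{-2},&\omega\ge3.\end{cases}$$

The proof is given at the end of the section, after a more general theorem. We start with the lower bounds, which use the extremal functions familiar from [8, 14].

**Lemma 3.2.** *If all $\theta_k\ge0$, then $W_N\ge1/(4S_N)$ and $W_N^0\ge1/(4S_N+2)$.*

*Proof.* Let $n=\beta=1$. Take $f=0$, $g=|\cdot|$ and $x^0=2S_N$. Then $Ty=y-1$ for $y\ge1$, and induction gives $x^k=x^0-S_k$ for $k\le N$. Hence $F(x^N)=S_N=(x^0)^2/(4S_N)$.

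Next take $g=0$, with $f(x)=x^2/2$ for $|x|\le1$ and $f(x)=|x|-\frac12$ otherwise. Let $x^0=2S_N+1$. Again $x^k=x^0-S_k$, so $F(x^N)=S_N+\frac12=(x^0)^2/(4S_N+2)$. ∎

For the upper bounds, we replace $(f,g)$ by $(\beta f,\beta g)$, translate, and subtract a constant from $f$. We may thus assume that $\beta=1$, $x^*=0$, $F(0)=0$ and $\nabla f$ is $1$-Lipschitz. By [11, Theorem 2.1.5],
$$f(y)\ge f(w)+\langle\nabla f(w),y-w\rangle+\tfrac12\|\nabla f(y)-\nabla f(w)\|^2\quad\text{for all } y,w.\tag{3.2}$$
Set $d^0:=0$ and, for $k\ge0$,
$$d^{k+1}:=x^{k+1}-x^k,\qquad G^k:=y^k-x^{k+1}=\theta_kd^k-d^{k+1},\qquad p^k:=-\frac{d^{k+1}}{h_k}.\tag{3.3}$$
Then $G^k=h_kp^k-(h_k-1)p^{k-1}$ for $k\ge1$. The definition of $T$ gives
$$\xi^{k+1}:=G^k-\nabla f(y^k)\in\partial g(x^{k+1}).$$

The usual proximal gradient inequality is not tight on the examples of Lemma 3.2. We therefore work with the value at $y^k$ of the forward-backward envelope [12],
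$$\psi_k:=f(y^k)-\langle\nabla f(y^k),G^k\rangle+\tfrac12\|G^k\|^2+g(x^{k+1}).$$

**Proposition 3.3.** *Suppose that all $\theta_k\ge0$. Then:*

(i) $\psi_k\le\langle G^k,x^{k+1}\rangle+\frac12\|G^k\|^2$ *for $k\ge0$.*

(ii) $\psi_k-\psi_{k-1}\le\langle G^k,d^{k+1}\rangle+\frac12h_k(h_k-1)\|p^k-p^{k-1}\|^2$ *for $k\ge1$.*

(iii) $(1+\mu)F(x^N)\le\psi_{N-1}+\frac{\mu^2}2\|x^N\|^2$ *for $N\ge1$ and $\mu\ge0$.*

*If $g=0$, the term $\frac12\|G^k\|^2$ can be omitted from (i), and $\mu^2$ can be replaced by $\mu^2/(1+\mu)$ in (iii).*

*Proof.* Item (i) is the sum of the inequalities
$$f(0)\ge f(y^k)-\langle\nabla f(y^k),y^k\rangle,\qquad g(0)\ge g(x^{k+1})-\langle\xi^{k+1},x^{k+1}\rangle.$$
If $g=0$, then $\nabla f(0)=0$ and $\nabla f(y^k)=G^k$, so (3.2) improves the first of them by $\frac12\|G^k\|^2$.

Now apply (3.2) with $y=y^k=x^{k+1}+G^k$ and complete the square. For every $w$, this gives
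$$\psi_k\ge f(w)+\langle\nabla f(w),x^{k+1}-w\rangle+g(x^{k+1})+\tfrac12\|\nabla f(w)+\xi^{k+1}\|^2.\tag{3.4}$$

To prove (ii), use (3.4) at index $k-1$ with $w=y^k$, together with $g(x^k)\ge g(x^{k+1})-\langle\xi^{k+1},d^{k+1}\rangle$. With $v:=\nabla f(y^k)+\xi^k$, we obtain
$$\psi_k-\psi_{k-1}\le\langle G^k,d^{k+1}\rangle+\tfrac12\|G^k\|^2-\tfrac12\|v\|^2.$$
Monotonicity of $\partial g$ gives $\langle v-G^k,p^k\rangle=\langle\xi^{k+1}-\xi^k,d^{k+1}\rangle/h_k\ge0$. Hence
$$\tfrac12\|v\|^2\ge\langle v,p^k\rangle-\tfrac12\|p^k\|^2\ge\tfrac12\|G^k\|^2-\tfrac12\|G^k-p^k\|^2.$$
Since $G^k-p^k=(h_k-1)(p^k-p^{k-1})$ and $h_k\ge1$, item (ii) follows.

To prove (iii), let $H:=\nabla f(x^N)+\xi^N\in\partial F(x^N)$. Inequality (3.4) with $k=N-1$ and $w=x^N$ gives $F(x^N)\le\psi_{N-1}-\frac12\|H\|^2$. Add $\mu$ times $F(x^N)\le\langle H,x^N\rangle$, and maximize the right-hand side over $H$. If $g=0$, use instead $F(x^N)\le\langle H,x^N\rangle-\frac12\|H\|^2$, which follows from (3.2). ∎

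We next define the weights with which these inequalities will be added. Fix $N\ge1$ and write $S:=S_N$. Let
$$K_{N-1}:=1,\qquad K_{k-1}:=1+\theta_kK_k\quad(1\le k\le N-1).$$
Substituting (3.3) and collecting the coefficient of each $d^k$ gives
$$\sum_{k=0}^{N-1}K_kG^k=x^0-x^N.\tag{3.5}$$
Put $X_k:=2S+1-S_k$ for $0\le k\le N$. For $0\le k\le N-1$, put
$$U_k:=\sum_{j=0}^kK_j,\qquad I_k:=\sum_{j=k+1}^{N-1}K_j,\qquad A_k:=\frac{U_k}{X_{k+1}},$$
and let $A_{-1}:=0$.

The recursions for $h_k$ and $K_k$ give $U_k=S_k+h_kK_k$ by induction. In particular, $U_k+I_k=U_{N-1}=S$. It follows that
$$X_k=S_k+2h_kK_k+2I_k+1,\qquad A_kX_{k+1}-A_{k-1}X_k=K_k,\qquad A_{N-1}=\frac S{S+1}.\tag{3.6}$$
The sequence $\{A_k\}$ increases, because $U_k$ increases and $X_k>0$ decreases.

We also need to bound its growth from above. We say that $\{\theta_k\}_{k\ge1}\subset[0,1)$ satisfies *Increment-Condition* if the numbers $m_k:=3/(1-\theta_k)$ satisfy
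$$m_1=3,\qquad m_k\le m_{k+1}\le m_k+1\quad\text{for all } k\ge1.$$
The next lemma controls the iterations before $k$, and the one following it controls the iterations after $k$.

**Lemma 3.4.** *Under Increment-Condition, for all $k\ge1$,*
$$\frac{m_k+1}4\le h_k\le\frac{m_k}3,\qquad 2S_k+1\ge m_kh_k.$$

*Proof.* For $k=1$ we have $h_1=S_1=1$, and all three inequalities are equalities. Assume them at $k$ and let $m:=m_{k+1}$. Then $m/4\le h_k\le m/3$ and $h_{k+1}=1+(m-3)h_k/m$, which gives both bounds on $h_{k+1}$. Moreover,
$$2S_{k+1}+1\ge(m_k+2)h_k\ge(m-3)h_k+4h_k\ge(m-3)h_k+m=mh_{k+1}.\qquad∎$$

**Lemma 3.5.** *Under Increment-Condition, for $1\le k\le N-1$,*
$$2K_k\le m_k,\qquad 2I_k\ge\frac{(m_k+1)K_k(K_k-1)}{m_k+1-2K_k}.$$

*Proof.* Both statements hold at $k=N-1$, where $K_k=1$ and $I_k=0$. Assume them at $k+1$. Write $m:=m_{k+1}$, $\kappa:=K_{k+1}$ and $\theta:=\theta_{k+1}=1-3/m$. Then
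$$2K_k=2+2\theta\kappa\le m-1\le m_k.$$
The function $s\mapsto s/(s-2K_k)$ decreases for $s>2K_k$. We also have $m_k+1\ge m$ and $m-2\ge\theta(m+1)$. Therefore
$$\frac{(m_k+1)K_k(K_k-1)}{m_k+1-2K_k}\le\frac{\theta\kappa\,\big(m+(m-3)\kappa\big)}{m-2-2\theta\kappa}\le\frac{\kappa\,\big(m+1+(m-3)\kappa\big)}{m+1-2\kappa}.$$
The last expression equals $2\kappa+\frac{(m+1)\kappa(\kappa-1)}{m+1-2\kappa}$. By the induction hypothesis, it is at most $2\kappa+2I_{k+1}=2I_k$. ∎

**Proposition 3.6.** *Under Increment-Condition, $A_{k-1}\ge(1-2/m_k)A_k$ for $1\le k\le N-1$.*

*Proof.* We drop the index $k$ from $m,h,K,U,I,X$. Since
$$\frac{A_{k-1}}{A_k}=\Big(1-\frac KU\Big)\Big(1-\frac hX\Big),$$
the claim is $m(U-K)(X-h)\ge(m-2)UX$. Expanding shows that this is equivalent to
$$\frac{2U-mK}{h}\,(2X-mh)\ge m(m-2)K.\tag{3.7}$$
By $U=S_k+hK$, Lemma 3.4 and $m\ge3$,
$$\frac{2U-mK}h\ge m+2K-\frac{4(1+mK)}{m+1}=\frac{m^2+m-4-2K(m-1)}{m+1}\ge\frac{(m-1)(m+1-2K)}{m+1}.$$
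This is positive by Lemma 3.5. By (3.6) and both lemmas,
$$2X-mh\ge4hK+4I\ge(m+1)K+\frac{2(m+1)K(K-1)}{m+1-2K}=\frac{(m+1)(m-1)K}{m+1-2K}.$$
The product of these two lower bounds is $(m-1)^2K\ge m(m-2)K$, which proves (3.7). ∎

We can now prove the general form of the exact formula.

**Theorem 3.7.** *If $\{\theta_k\}$ satisfies Increment-Condition, then for every $N\ge1$,*
$$W_N=\frac1{4S_N},\qquad W_N^0=\frac1{4S_N+2}.$$

*Proof.* By Lemma 3.2, only the upper bounds remain.

*Step 1: reduction to a quadratic form.* We have
$$A_{N-1}\psi_{N-1}=\sum_{k=0}^{N-1}(A_k-A_{k-1})\psi_k+\sum_{k=1}^{N-1}A_{k-1}(\psi_k-\psi_{k-1}),$$
and all weights are nonnegative. Take $\mu=1/S$, so that $A_{N-1}(1+\mu)=1$. Proposition 3.3 then gives $F(x^N)-\|x^0\|^2/(4S)\le Q$, where
$$\begin{aligned}Q:={}&\sum_{k=0}^{N-1}(A_k-A_{k-1})\Big[\langle G^k,x^{k+1}\rangle+\tfrac12\|G^k\|^2\Big]\\&+\sum_{k=1}^{N-1}A_{k-1}\Big[\langle G^k,d^{k+1}\rangle+\tfrac12h_k(h_k-1)\|p^k-p^{k-1}\|^2\Big]+\frac{\|x^N\|^2}{2S(S+1)}-\frac{\|x^0\|^2}{4S}.\end{aligned}\tag{3.8}$$

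We show that $Q\le0$ for arbitrary $x^0,\dots,x^N$, with $y^k,d^k,G^k,p^k$ defined from them by the linear formulas in (2.1) and (3.3). The form $Q$ is a sum over coordinates, so we may take the $x^k$ to be real numbers.

*Step 2: a positive stationary point.* Let $\bar x^k:=X_k-1=2S-S_k>0$. At this point all $G^k$ and $p^k$ equal $1$, so the terms $(p^k-p^{k-1})^2$ have zero derivative. The inner products in (3.8) add up to $\sum_kG^k(A_kx^{k+1}-A_{k-1}x^k)$. Hence the derivative of $Q$ at $\bar x$ in an arbitrary direction $(x^k)$ is
$$\sum_{k=0}^{N-1}G^k\big(A_kX_{k+1}-A_{k-1}X_k\big)+A_{N-1}x^N+\frac{x^N}{S+1}-x^0.$$
By (3.6) this equals $\sum_kK_kG^k+x^N-x^0$, which is zero by (3.5).

*Step 3: the mixed terms.* The first bracket in (3.8) equals $\frac12(y^k)^2-\frac12(x^{k+1})^2$. Using $G^k=h_kp^k-(h_k-1)p^{k-1}$, the second bracket equals
$$\tfrac12h_k(h_k-1)(p^{k-1})^2-\tfrac12h_k(h_k+1)(p^k)^2=\frac{\theta_k}2\Big(\theta_k+\frac1{h_{k-1}}\Big)(d^k)^2-\frac12\Big(1+\frac1{h_k}\Big)(d^{k+1})^2.$$
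So the only mixed terms in $Q$ have the form $c_kx^kx^{k+1}$ with $0\le k\le N-1$. The last coefficient is $c_{N-1}=(1+1/h_{N-1})A_{N-2}\ge0$. For $k\le N-2$, with $\theta:=\theta_{k+1}$,
$$c_k=\Big(1+\frac1{h_k}\Big)A_{k-1}+\theta\Big(1-\frac1{h_k}\Big)A_k-\theta(1+\theta)A_{k+1}.$$
We have $c_0=0$, because $A_{-1}=\theta_1=0$.

Let $1\le k\le N-2$ and $m:=m_{k+1}$. Proposition 3.6 and $m_k\ge m-1$ give
$$A_{k-1}\ge\frac{m-3}{m-1}A_k=\frac{\theta m}{m-1}A_k,\qquad(1+\theta)A_{k+1}\le\frac{2m-3}{m-2}A_k.$$
Consequently,
$$c_k\ge\frac{\theta A_k}{m-1}\Big(\frac1{h_k}-\frac1{m-2}\Big)\ge0,$$
since $h_k\le m/3\le m-2$ by Lemma 3.4.

*Step 4: the sign of $Q$.* We use the classical ground-state representation of a tridiagonal form:
$$Q=-\frac12\sum_{k=0}^{N-1}c_k\,\bar x^k\bar x^{k+1}\Big(\frac{x^{k+1}}{\bar x^{k+1}}-\frac{x^k}{\bar x^k}\Big)^2.\tag{3.9}$$
To verify it, note that the two sides have the same mixed terms, so their difference is a diagonal form. Both sides are stationary at $\bar x$, which has no zero entry. The diagonal form therefore vanishes. Thus $Q\le0$, and $W_N\le1/(4S)$.

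*Step 5: the case $g=0$.* Define $Q^0$ by making two changes in (3.8). Replace $\frac12\|G^k\|^2$ by $\frac12\|G^k-x^k/X_k\|^2$, and replace the last two terms by
$$\frac{\|x^N\|^2}{2(S+1)^2}-\frac{\|x^0\|^2}{4S+2}.$$
The final assertion of Proposition 3.3 gives $F(x^N)-\|x^0\|^2/(4S+2)\le Q^0$.

Now take $\bar x^k:=X_k$. The new squares vanish at this point, and $X_0=2S+1$, $X_N=S+1$. The derivative of $Q^0$ at $\bar x$ is therefore the expression in Step 2, which is zero. The additional mixed terms come from
$$-\frac{A_k-A_{k-1}}{X_k}\,G^kx^k,\qquad G^k=(1+\theta_k)x^k-\theta_kx^{k-1}-x^{k+1}.$$
They are nonnegative multiples of $x^{k-1}x^k$ (absent for $k=0$) and of $x^kx^{k+1}$. Step 4 applies again and gives $Q^0\le0$. ∎

When all $\theta_k=0$, the weights are $A_{k-1}=k/(2N+1-k)$, which are the multipliers of [8]. We next check Increment-Condition for the GN scheme.

**Proposition 3.8.** *If $b=1$ and (3.1) holds, then the sequence (2.2) satisfies Increment-Condition.*

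*Proof.* Let $c:=1/a$ and $\varphi(s):=(1+s)^\omega-1+cs^\omega$. Then $\theta_k=(k-1)^\omega/(k^\omega+c)$. Hence $\theta_1=0$ and
$$\frac1{1-\theta_{j+1}}=1+r(j),\qquad r(j):=\frac1{\varphi(1/j)},\qquad j\ge1.$$
In both cases of (3.1) we have $\varphi(1)=2^\omega-1+c\ge3$, so $0<r(1)\le\frac13$. For real $j\ge1$ and $s=1/j$, we have $r'(j)=s^2\varphi'(s)/\varphi(s)^2>0$. It is therefore enough to prove
$$3s^2\varphi'(s)\le\varphi(s)^2,\qquad 0<s\le1.\tag{3.10}$$

If $\omega\le1$, then $\varphi$ is concave and $\varphi(0)=0$. Thus $s\varphi'(s)\le\varphi(s)$ and $3s\le s\varphi(1)\le\varphi(s)$. Multiplying gives (3.10).

If $\omega\ge3$, then $c\le2$. Let $\varphi_0(s):=\omega\int_0^s(1+v)^{\omega-1}dv$, so that $\varphi=\varphi_0+cs^\omega$. Jensen's inequality for the convex power $(\omega-1)/2$ gives
$$\varphi_0(s)\ge\omega s\Big(1+s+\frac{s^2}3\Big)^{(\omega-1)/2}.$$
It follows that
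$$\varphi_0(s)^2\ge\omega^2s^2\Big[(1+s)^{\omega-1}+\frac{\omega-1}3s^2\Big]\ge3s^2\varphi_0'(s)+2\omega s^4.$$
Since $\varphi_0(s)\ge\omega s$, we also have $\varphi^2\ge\varphi_0^2+2c\omega s^{\omega+1}$. Therefore
$$\varphi(s)^2-3s^2\varphi'(s)\ge2\omega s^4-c\omega s^{\omega+1}\ge0.\qquad∎$$

It remains to find the growth of $S_N$. For $\omega\ge1$, define
$$\alpha:=\begin{cases}1+1/a,&\omega=1,\\ \omega,&\omega>1.\end{cases}\tag{3.11}$$
For every $\omega>0$, let $P_1:=1$ and $P_k:=P_{k-1}/\theta_k$ for $k\ge2$.

**Lemma 3.9.** *Consider (2.2) with any $a>0$ and $b\ge1$.*

(i) *If $\omega<1$, then $S_N\sim aN^{1+\omega}/(1+\omega)$.*

(ii) *If $\omega\ge1$, then $P_k\sim Ck^\alpha$ for some $C>0$, and $S_N\sim N^2/(2\alpha+2)$.*

(iii) *If $\omega\ge1$ and $\alpha\ge3$, then $\theta_k=1-\alpha/k+O(k^{-2})$ and $P_k=Ck^\alpha(1+O(1/k))$.*

*Proof.* For $k\ge2$,
$$1-\theta_k=\frac{1+t_k-t_{k-1}}{t_k},\qquad P_kh_k-P_{k-1}h_{k-1}=P_k.$$
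If $\omega<1$, then $t_k-t_{k-1}\to0$, and so
$$\frac{P_kh_k-P_{k-1}h_{k-1}}{P_kt_k-P_{k-1}t_{k-1}}=\frac1{t_k-\theta_kt_{k-1}}\to1.$$
The Stolz–Cesàro theorem gives $h_k\sim t_k$, and (i) follows.

If $\omega\ge1$, then $1-\theta_k=\alpha/k+O(k^{-q})$. Here $q=2$ for $\omega=1$, and $q=\min\{\omega,2\}>1$ otherwise. Summing logarithms gives $P_k=Ck^\alpha(1+O(k^{1-q}))$. Hence $h_k\sim k/(\alpha+1)$, which proves (ii). When $\alpha\ge3$ we have $q=2$, which proves (iii). ∎

*Proof of Theorem 3.1.* Item (i) follows from Theorem 3.7, Proposition 3.8 and the examples in Lemma 3.2. Item (ii) then follows from Lemma 3.9. ∎

## 4. Powers that give acceleration

In this section, we allow all $a>0$ and $b\ge1$, and decide when the worst case has order $1/N^2$. We use two results of [10] about a momentum sequence written as $\theta_k=(\tau_{k-1}-1)/\tau_k$ with all $\tau_k\ge1$. Their proofs also apply to extended-valued $g$, because $F(x^k)$ is finite for $k\ge1$.

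First, let $\eta_k:=F(x^k)-F(x^*)$ and
$$\delta_k:=\tau_{k-1}^2-\tau_k(\tau_k-1),\qquad \varepsilon_k:=2\beta\tau_{k-1}^2\eta_k+\|x^{k-1}+\tau_{k-1}(x^k-x^{k-1})-x^*\|^2.$$
The proof of [10, Proposition 3.3] shows that
$$\varepsilon_{k+1}+2\beta\delta_k\eta_k\le\varepsilon_k,\qquad k\ge1.\tag{4.1}$$

Second, suppose that $\tau_k\to\infty$ and $\sum1/\tau_k=\infty$. Suppose also that, for large $k$, the ratio $\tau_{k-1}/\tau_k$ lies between two positive constants and $\delta_k/\tau_{k-1}$ is bounded below by a positive constant. This is the *Momentum-Condition* of [10]. Then [10, Theorem 3.10] gives $\eta_k=o(\tau_{k-1}^{-2})$, $\|x^k-x^{k-1}\|=o(\tau_{k-1}^{-1})$, and convergence of $\{x^k\}$ to a minimizer.

For $\omega>1$, the choice $\tau_k=t_k$ violates Momentum-Condition [10, Proposition 3.12]. However, $\{\theta_k\}$ does not determine $\{\tau_k\}$, and another choice may satisfy it. We use the choice of Attouch and Cabot [2]. The negative part of the next theorem adapts the example $F=|x|$, known from the continuous-time analysis of damping $\alpha/s$ with $\alpha<3$ [1, 3].

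**Theorem 4.1.** *For the scheme (2.2), $W_N=O(1/N^2)$ if and only if either $\omega=1$ and $a\le\frac12$, or $\omega\ge3$. If $\omega>3$, then on every instance $F(x^k)-F(x^*)=o(1/k^2)$, $\|x^k-x^{k-1}\|=o(1/k)$, and $\{x^k\}$ converges to a minimizer.*

*Proof.* For $\omega<1$, Lemmas 3.2 and 3.9 exclude the rate $O(1/N^2)$. Let $\omega\ge1$, and let $\alpha>1$ be given by (3.11). The stated parameter range is exactly $\alpha\ge3$.

*The case $\alpha\ge3$.* Define
$$\tau_k:=P_k\sum_{j\ge k}P_j^{-1}\quad(k\ge1),\qquad\tau_0:=1+\theta_1\tau_1.$$
Then $\tau_k\ge1$ and $\tau_{k-1}=1+\theta_k\tau_k$. By Lemma 3.9(iii),
$$\tau_k=\frac k{\alpha-1}+O(1),\qquad\tau_k-\tau_{k-1}=(1-\theta_k)\tau_k-1=\frac1{\alpha-1}+O\Big(\frac1k\Big).$$
Hence
$$\delta_k=\frac{\alpha-3}{(\alpha-1)^2}\,k+O(1).$$
In particular, $\delta_k$ is bounded below. So (4.1) gives $\varepsilon_{k+1}\le(1+C_1/k^2)\varepsilon_k$, with $C_1$ depending only on $a,b,\omega$.

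Theorem 3.7 with $N=1$ gives $\beta\eta_1\le\frac14\|x^0-x^*\|^2$. Nonexpansiveness of $T$ gives $\|x^1-x^*\|\le\|x^0-x^*\|$. Thus $\varepsilon_k\le C_2\|x^0-x^*\|^2$ for all $k$, with $C_2$ depending only on $a,b,\omega$. This proves $W_N=O(1/N^2)$. If $\alpha>3$, then $\{\tau_k\}$ satisfies Momentum-Condition, and the last assertion follows.

*The case $1<\alpha<3$.* Suppose that $W_N\le C/N^2$ for all $N$. For a positive integer $M$, run AFBA on $\mathbb R$ with $f=0$, $g=|\cdot|$, $\beta=1$ and $x^0=M^2$. In the notation (3.3),
$$|G^k|\le1,\qquad G^kx^{k+1}=|x^{k+1}|,\qquad|d^{k+1}|\le k+1.$$
For $k\ge1$ we also have
$$|x^k|\le\frac{CM^4}{k^2},\qquad d^{k+1}=\frac{d^2}{P_k}-\sum_{j=2}^k\frac{P_j}{P_k}G^j.\tag{4.2}$$

Let $u_M$ be the piecewise linear function with $u_M(k/M)=x^k/M^2$. Let $\zeta_M:=G^k$ on $[k/M,(k+1)/M)$. Then $|u_M'(s)|\le s+1/M$. Along a subsequence, $u_M\to u$ locally uniformly and $\zeta_M\to\zeta$ weakly-$*$ in $L^\infty(0,\infty)$. The limits satisfy
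$$u(0)=1,\qquad|u(s)|\le C/s^2,\qquad|\zeta|\le1,\qquad\zeta u=|u|\quad\text{a.e.}$$
For $0<v\le s$, Lemma 3.9(ii) gives $P_{\lfloor Mv\rfloor}/P_{\lfloor Ms\rfloor}\to(v/s)^\alpha$, and these ratios are at most $1$. So (4.2) and dominated convergence yield
$$u'(s)=-s^{-\alpha}\int_0^sv^\alpha\zeta(v)\,dv.$$
Thus $u'$ is locally Lipschitz on $(0,\infty)$, $|u'(s)|\le s$, and $u''+\frac\alpha su'+\zeta=0$ a.e. Since $u'=0$ a.e. on $\{u=0\}$, we also have $|u|'=\zeta u'$ a.e.

Put $\lambda:=2\alpha/3<2$ and
$$E:=|u|+\tfrac12(u')^2,\qquad V:=s^2E+\lambda suu'+\tfrac12\lambda(\alpha-1)u^2.$$
Differentiating gives
$$V'=(2-\lambda)s|u|+(1-\alpha+\lambda)s(u')^2=(2-\lambda)sE.$$
Hence $V\ge V(0+)=\frac12\lambda(\alpha-1)>0$. Since $u(s)\to0$, Young's inequality gives $V\le2s^2E+o(1)$ as $s\to\infty$. So $s^2E$ is eventually bounded below by a positive constant. The formula for $V'$ then gives $V\to\infty$, and therefore $s^2E\to\infty$.

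As $s^2|u|\le C$, we conclude that $s|u'(s)|\to\infty$. The continuous function $u'$ then has a fixed sign for large $s$, which forces $|u|\to\infty$. This is a contradiction. ∎

Theorem 4.1 also shows that the increment bound in Theorem 3.7 cannot be replaced by a larger constant. For the CD scheme, $1/(1-\theta_k)$ has increments $1/\alpha$, and the exact formula fails for every $\alpha\in(1,3)$.

## 5. Comparison of parameter choices

We now apply the exact formula to the parameters that were tuned experimentally in [10]. We begin with the CD scheme.

**Corollary 5.1.** *For $\theta_k=(k-1)/(k+\alpha-1)$ with $\alpha\ge3$, and every $N\ge1$,*
$$W_N=\frac{\alpha+1}{2\big(N^2+(2\alpha-1)N+2\big)},\qquad W_N^0=\frac{\alpha+1}{2\big(N^2+(2\alpha-1)N+\alpha+3\big)}.$$
*In particular, the conjectured values (1.2) are correct.*

*Proof.* Induction gives $h_k=(k+\alpha)/(\alpha+1)$ for $k\ge1$. Hence $S_N=\big(N^2+(2\alpha-1)N+2\big)/(2\alpha+2)$. Apply Theorem 3.1 with $\omega=1$ and $a=1/(\alpha-1)$. ∎

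The usual bound for this scheme is $W_N\le(\alpha-1)^2/\big(2(N+\alpha-2)^2\big)$; see [7, 13]. Asymptotically it is too large by the factor $(\alpha-1)^2/(\alpha+1)$.

More generally, $S_N$ is nondecreasing in each $\theta_k$. Within the range of Theorem 3.1, raising $a$ therefore lowers the worst case, strictly for every $N\ge3$. This agrees with the observation in [10] that smaller $\alpha$ performs better.

The shift $b$ behaves differently. A large $b$ prolongs the first step and can carry the iterates far past the minimizer.

**Proposition 5.2.** *For (2.2) with $0<\omega\le1$, $a>0$ and $b>2$,*
$$\liminf_{N\to\infty}4S_NW_N\ge(b-1)^2.$$

*Proof.* For $k\ge1$, let
$$q_k:=\sum_{j=1}^{k-1}\theta_1\cdots\theta_j=(b-1)\Big[1-\prod_{j=1}^{k-1}\Big(1-\frac1{t_j}\Big)\Big].$$
The equality follows by telescoping from $\theta_1\cdots\theta_j=\frac{b-1}{t_j}\prod_{i=1}^{j-1}(1-1/t_i)$. Since $\sum1/t_j=\infty$, the sequence $q_k$ increases to $b-1$.

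Take $n=\beta=1$, $f=0$, $x^0=1$ and
$$g(x)=\max\{x,-\mu x\},\qquad\mu:=\frac{b-1}{2S_N}.$$
Then $x^*=0$ and $x^1=0$. Moreover, $Ty=y+\mu$ whenever $y+\mu<0$. The linear recursion $x^{k+1}=y^k+\mu$, $k\ge1$, has the solution
$$x^k=-q_k+\mu(S_k-1-q_k).$$

Choose $k_0$ with $q_{k_0}>(b-1)/2$. The displayed values are negative for $k_0\le k\le N$, because $\mu S_k\le(b-1)/2$. They are negative for $2\le k<k_0$ once $N$ is large, because $\mu\to0$. For large $N$ they are therefore the iterates of AFBA, and
$$W_N\ge F(x^N)\ge\mu\Big(q_N-\frac{b-1}2\Big)=(1+o(1))\frac{(b-1)^2}{4S_N}.\qquad∎$$

By Lemma 3.9, the leading term of $S_N$ does not depend on $b$. The setting $\omega=1$, $a=1/2.01$, $b=5$ reached high classification accuracy fastest in the experiments of [10]. Its worst-case objective error is nevertheless asymptotically at least $16$ times that of the same scheme with $b=1$.

## 6. Conclusion

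Under Increment-Condition, the worst-case factor of AFBA is exactly $1/(4S_N)$ for composite problems and $1/(4S_N+2)$ for smooth problems. These are the factors for the method without momentum, with $N$ replaced by $S_N$. The result covers the CD scheme for all $\alpha\ge3$, and GN schemes of every power in $(0,1]\cup[3,\infty)$. Above $\omega=1$, the uniform $O(1/N^2)$ rate is lost and then returns at $\omega=3$. There, for $b=1$ and $a\ge\frac12$, the leading constant is $2$, as in the Beck–Teboulle bound.

Increment-Condition is sufficient, and we do not claim that it is necessary. We have not determined the exact worst case for $b>1$, for GN parameters outside (3.1), or for the recursively defined momentum of FISTA, which does not satisfy the condition.
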